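# A Short Proof of the Homomorphic Policy Gradient Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

When a reinforcement learning problem has symmetries, a Markov decision process (MDP) homomorphism replaces it with a smaller, abstract problem. Panangaden et al. (2024) showed that the policy gradient of the actual MDP can then be computed on the abstract one, giving separate proofs for stochastic and deterministic policies. In this paper, we obtain both theorems by subtracting two Bellman equations and applying bounded convergence. The proof does not unroll a recursion, cite a policy gradient theorem, or assume that values are differentiable in the policy parameter. It never differentiates the homomorphism or the lifted policy, so the deterministic theorem no longer needs the action map to be a local diffeomorphism. Finally, we show that a boundedness condition, invoked in the original proof but absent from its list of assumptions, cannot be dropped.

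## 1. Introduction

Abstraction helps a reinforcement learning agent only if progress on the abstract problem is also progress on the actual one. MDP homomorphisms (Ravindran and Barto, 2001) guarantee this by merging states and actions in a way that preserves rewards and transitions. The main result of Panangaden et al. (2024), the *homomorphic policy gradient* (HPG) theorem, carries the guarantee over to gradient methods on continuous spaces. It expresses the gradient of the actual performance through the policy, action-value function and state distribution of the abstract MDP.

The original proof differentiates the Bellman equation of the actual MDP, moves each term to the abstract MDP, and unrolls the resulting recursion. This is done once for stochastic policies and once for deterministic ones. The second derivation also needs a separate theorem comparing action gradients, proved with the inverse function theorem.

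Our first contribution is a proof that postpones differentiation to the last line. The difference of two abstract value functions satisfies an exact identity. One side of it integrates to the change in performance, and the other side displays the integrand of the HPG formula.

Our second contribution concerns the hypotheses. We need no smoothness of the actual MDP, the homomorphism or the lifted policy. We keep, in a weaker form, the bound on $\nabla_\theta \bar V$ that the original deterministic proof invokes. This bound is missing from the printed list of regularity conditions, and both theorems are false under that list alone. To summarize, we give:

1. One short, self-contained proof of the stochastic and deterministic HPG theorems, which also shows that the gradient exists.
2. The deterministic theorem for arbitrary measurable action maps, including those that reduce dimension.
3. A counterexample showing that some bound on the values is needed.

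Section 2 discusses earlier work and Section 3 fixes notation. The whole proof consists of Lemma 2 and Theorems 5–8, in Sections 3–5. Appendix A compares our hypotheses with the original ones and is not used in the proof. Appendix B states the textbook results we cite.

## 2. Related Work

**MDP Homomorphisms.** Ravindran and Barto (2001) introduced homomorphisms and lifted policies for finite MDPs. Botteghi et al. (2021) related the gradient of a latent policy to that of its image under a deterministic action decoder. Rezaei-Shoshtari et al. (2022) gave the deterministic HPG theorem, and Panangaden et al. (2024) added the stochastic one, which Lee et al. (2026) apply to delayed feedback. Value equivalence (Theorem 5) is due to Panangaden et al. in this generality. We reprove it by their induction, written as an intertwining of Bellman operators. Zhang (2026) uses such an intertwining for state abstractions.

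**Policy Gradient Theorems.** The unrolling argument comes from Sutton et al. (2000) and Silver et al. (2014). The work closest to ours is the general policy gradient theorem of Ciosek and Whiteson (2018), who treat both kinds of policy together and replace unrolling by the flow identity (Lemma 2). Both ideas are used here, and a similar cancellation already appears in the average-reward proof of Sutton et al. Ciosek and Whiteson apply the flow identity to $\nabla_\theta V$, whose existence they assume, and their deterministic case quotes the recursion of Silver et al. We apply it to a finite difference, which avoids both steps.

**Performance Differences.** Once integrated, our identity (6) is a rearrangement of the performance difference lemma of Kakade and Langford (2002); see also Mei et al. (2020). That lemma is a known route to policy gradients, on general spaces (Šiška, 2025) and in continuous time (Cheng et al., 2025). Rhee and Glynn (2017) study differentiability of Markov chain expectations under Lyapunov conditions. Thus the ingredients below are classical, and our contribution lies in how few of them are needed. No result from these papers is assumed.

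## 3. Background

### 3.1 Markov Decision Processes

**Definition 1 (MDP).** An MDP $\mathcal M=(\mathcal S,\mathcal A,\tau,R,\gamma)$ consists of measurable spaces $\mathcal S$ and $\mathcal A$, a Markov kernel $\tau_a(\cdot|s)$ from $\mathcal S\times\mathcal A$ to $\mathcal S$, a measurable reward $R(s,a)$ that is bounded above, and a discount $\gamma\in[0,1)$.

A policy is a Markov kernel $\pi(\cdot|s)$ from $\mathcal S$ to $\mathcal A$. A deterministic policy is identified with the point mass at $\pi(s)$. For measurable $v$ bounded above, set

$$
P^\pi v(s)=\iint v(s')\,\tau_a(ds'|s)\,\pi(da|s),\qquad
T^\pi v(s)=\int R(s,a)\,\pi(da|s)+\gamma P^\pi v(s). \tag{1}
$$

We write $P^\pi(\cdot|s)$ for the law of the next state. The function $(T^\pi)^n0$ is the expected discounted reward of the first $n$ steps, and the value functions are

$$
V^\pi=\lim_{n\to\infty}(T^\pi)^n0,\qquad Q^\pi(s,a)=R(s,a)+\gamma\int V^\pi(s')\,\tau_a(ds'|s).
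$$

Subtracting a constant makes $R\le0$, so monotone convergence shows that the limit exists and satisfies the Bellman equation $V^\pi=T^\pi V^\pi$. All values and expected returns are assumed finite, which is automatic for bounded rewards.

We write $f_*\mu$ for the pushforward of a measure, and $\|\mu\|_{\rm TV}=\sup_{|\varphi|\le1}|\int\varphi\,d\mu|$ for the total variation norm.

### 3.2 Discounted State Distributions

Given an initial law $p_1$, the *discounted state distribution* of $\pi$ is $\rho^\pi=\sum_{t\ge0}\gamma^t\,p_1(P^\pi)^t$. It has total mass $1/(1-\gamma)$.

**Lemma 2 (Flow Identity).** *For every bounded measurable $v$,*

$$
\int (v-\gamma P^\pi v)\,d\rho^\pi=\int v\,dp_1 .
$$

*Proof.* Let $c_t=\gamma^t\int (P^\pi)^tv\,dp_1$, so that $c_t\to0$. The left side is $\sum_{t\ge0}(c_t-c_{t+1})=c_0$. ∎

## 4. Continuous MDP Homomorphisms

We use the two definitions of Panangaden et al. (2024), in pushforward notation. Bars denote objects of the abstract MDP, which has the same discount as the actual one.

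**Definition 3 (Continuous MDP Homomorphism).** A homomorphism $h=(f,g_s)$ from $\mathcal M$ to $\bar{\mathcal M}$ consists of measurable surjections $f:\mathcal S\to\bar{\mathcal S}$ and $g_s:\mathcal A\to\bar{\mathcal A}$, one $g_s$ for each state, such that for all $s$ and $a$,

$$
R(s,a)=\bar R(f(s),g_s(a)),\qquad f_*\tau_a(\cdot|s)=\bar\tau_{g_s(a)}(\cdot|f(s)). \tag{2}
$$

**Definition 4 (Policy Lifting).** A policy $\pi^\uparrow$ on $\mathcal M$ is a *lift* of a policy $\bar\pi$ on $\bar{\mathcal M}$ if, for all $s$,

$$
(g_s)_*\pi^\uparrow(\cdot|s)=\bar\pi(\cdot|f(s)). \tag{3}
$$

For deterministic policies, equation (3) reads $g_s(\pi^\uparrow(s))=\bar\pi(f(s))$. The next result is the only place where the homomorphism enters the proof.

**Theorem 5 (Value Equivalence).** *If $\pi^\uparrow$ is a lift of $\bar\pi$, then $V^{\pi^\uparrow}=\bar V^{\bar\pi}\circ f$.*

*Proof.* For measurable $v$ on $\bar{\mathcal S}$, bounded above, put $q(\bar s,\bar a)=\bar R(\bar s,\bar a)+\gamma\int v\,d\bar\tau_{\bar a}(\cdot|\bar s)$. Then

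$$
T^{\pi^\uparrow}(v\circ f)(s)=\int q(f(s),g_s(a))\,\pi^\uparrow(da|s)=\int q(f(s),\bar a)\,\bar\pi(d\bar a|f(s))=(\bar T^{\bar\pi}v)(f(s)), \tag{4}
$$

where the first equality uses (2) and the second uses (3). Hence $(T^{\pi^\uparrow})^n0=((\bar T^{\bar\pi})^n0)\circ f$ for every $n$. Let $n\to\infty$. ∎

We do not rely on the original existence theorem for lifts. Since $g_s$ is onto, equation (3) by itself defines a probability measure on the sets $g_s^{-1}(\beta)$, and (4) integrates only functions of $g_s(a)$. Every iterate is measurable because it factors through $f$. So (3) already determines $V^{\pi^\uparrow}$, however these measures are extended to other subsets of $\mathcal A$.

## 5. Homomorphic Policy Gradient

Throughout this section, $h$ is a homomorphism from $\mathcal M$ to $\bar{\mathcal M}$, and $\bar\pi_\theta$ is a family of abstract policies indexed by an open subset of $\mathbb R^d$. For each $\theta$, let $\pi^\uparrow_\theta$ be any lift of $\bar\pi_\theta$. Let $p_1$ be any initial law on $\mathcal S$, and start the abstract MDP from $\bar p_1=f_*p_1$. We abbreviate the objects attached to $\bar\pi_\theta$ as $\bar V_\theta,\bar Q_\theta,\bar P_\theta,\bar T_\theta,\bar\rho_\theta$. By Theorem 5, the performance measure of the *actual* MDP is

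$$
J(\theta):=\int V^{\pi^\uparrow_\theta}\,dp_1=\int\bar V_\theta\,d\bar p_1. \tag{5}
$$

Now fix $\theta$. In place of the original bound on $\nabla_\theta\bar V_\theta$, we assume only that there is a constant $L$ with

$$
|\bar V_{\theta+\varepsilon}(\bar s)-\bar V_\theta(\bar s)|\le L|\varepsilon|\qquad\text{for all }\bar s\text{ and all small }\varepsilon. \tag{L}
$$

Appendix A derives (L) from the original bound, and also from simple conditions on the model.

### 5.1 General HPG Theorem

Consider the return obtained by using the perturbed policy for one step only:

$$
F_\varepsilon(\bar s):=\bar T_{\theta+\varepsilon}\bar V_\theta(\bar s)=\int\bar Q_\theta(\bar s,\bar a)\,\bar\pi_{\theta+\varepsilon}(d\bar a|\bar s).
$$

**Theorem 6 (General Homomorphic Policy Gradient).** *Assume (L), and suppose that for each $\bar s$:*

*(i) the map $\varepsilon\mapsto F_\varepsilon(\bar s)$ is differentiable at $0$, with gradient $G(\bar s)$;*

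*(ii) $\|\bar P_{\theta+\varepsilon}(\cdot|\bar s)-\bar P_\theta(\cdot|\bar s)\|_{\rm TV}\to0$ as $\varepsilon\to0$.*

*Then $J$ is differentiable at $\theta$, and $\nabla_\theta J(\theta)=\int G\,d\bar\rho_\theta$.*

*Proof.* Let $D_\varepsilon=\bar V_{\theta+\varepsilon}-\bar V_\theta$. The Bellman equations of the two policies are

$$
\bar V_{\theta+\varepsilon}=\bar T_{\theta+\varepsilon}(\bar V_\theta+D_\varepsilon)=F_\varepsilon+\gamma\bar P_{\theta+\varepsilon}D_\varepsilon,\qquad \bar V_\theta=F_0 .
$$

Subtracting them, and then subtracting $\gamma\bar P_\theta D_\varepsilon$, gives

$$
B_\varepsilon:=D_\varepsilon-\gamma\bar P_\theta D_\varepsilon=(F_\varepsilon-F_0)+\gamma(\bar P_{\theta+\varepsilon}-\bar P_\theta)D_\varepsilon. \tag{6}
$$

From the first expression, $|B_\varepsilon|\le2L|\varepsilon|$ by (L), and $\int B_\varepsilon\,d\bar\rho_\theta=J(\theta+\varepsilon)-J(\theta)$ by Lemma 2 and (5).

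From the second expression, $B_\varepsilon(\bar s)=G(\bar s)\cdot\varepsilon+o(|\varepsilon|)$ at each $\bar s$. Indeed, (i) handles the first term, and the last term is at most $L|\varepsilon|$ times the distance in (ii). In particular, $G$ is measurable and $|G|\le2L$. Therefore

$$
\frac{J(\theta+\varepsilon)-J(\theta)-\varepsilon\cdot\int G\,d\bar\rho_\theta}{|\varepsilon|}=\int\frac{B_\varepsilon-G\cdot\varepsilon}{|\varepsilon|}\,d\bar\rho_\theta\longrightarrow0
$$

along every sequence $\varepsilon\to0$, because the integrand is bounded by $4L$ and tends to zero pointwise, and $\bar\rho_\theta$ is finite. ∎

It remains to check (i) and (ii) for each kind of policy. Both conditions concern a single transition from a single state.

### 5.2 Stochastic HPG Theorem

The stochastic formula contains $\nabla_\theta\bar\pi_\theta(d\bar a|\bar s)$. We say that this derivative *exists* if it is a vector of finite signed measures satisfying

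$$
\nabla_\theta\int\varphi(\bar a)\,\bar\pi_\theta(d\bar a|\bar s)=\int\varphi(\bar a)\,\nabla_\theta\bar\pi_\theta(d\bar a|\bar s) \tag{7}
$$

for each fixed bounded measurable $\varphi$. If rewards are unbounded below, we also require (7) with $\varphi$ held fixed at $\bar Q_\theta(\bar s,\cdot)$. The original proof likewise takes the exchange of gradient and action integral as a hypothesis.

**Theorem 7 (Stochastic Homomorphic Policy Gradient).** *Assume (L), and suppose that $\nabla_\theta\bar\pi_\theta(\cdot|\bar s)$ exists for each $\bar s$. Then $J$ is differentiable at $\theta$, and*

$$
\nabla_\theta J(\theta)=\int_{\bar{\mathcal S}}\bar\rho_\theta(d\bar s)\int_{\bar{\mathcal A}}\bar Q_\theta(\bar s,\bar a)\,\nabla_\theta\bar\pi_\theta(d\bar a|\bar s).
$$

*Proof.* Equation (7) with $\varphi=\bar Q_\theta(\bar s,\cdot)$ gives (i), with $G(\bar s)$ equal to the inner integral. Along any sequence $\varepsilon\to0$, the measures $(\bar\pi_{\theta+\varepsilon}-\bar\pi_\theta)(\cdot|\bar s)/|\varepsilon|$ have bounded integrals against each bounded $\varphi$, again by (7). By uniform boundedness they are bounded in total variation. Applying the Markov kernel $\bar\tau$ cannot increase total variation, so (ii) holds. ∎

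### 5.3 Deterministic HPG Theorem

Here the abstract actions lie in $\mathbb R^m$ or in a smooth manifold.

**Theorem 8 (Deterministic Homomorphic Policy Gradient).** *Let the policies $\bar\pi_\theta$ be deterministic. Assume (L), and suppose that $\bar\tau_{\bar a}(\cdot|\bar s)$ has a density $\bar\tau_{\bar a}(\bar s'|\bar s)$ that is continuous in $\bar a$. Suppose also that for each $\bar s$ the policy is differentiable at $\theta$, and $\bar Q_\theta(\bar s,\cdot)$ is differentiable at $\bar\pi_\theta(\bar s)$. Then $J$ is differentiable at $\theta$, and*

$$
\nabla_\theta J(\theta)=\int_{\bar{\mathcal S}}\nabla_{\bar a}\bar Q_\theta(\bar s,\bar a)\Big|_{\bar a=\bar\pi_\theta(\bar s)}\nabla_\theta\bar\pi_\theta(\bar s)\;\bar\rho_\theta(d\bar s).
$$

*Proof.* Since $F_\varepsilon(\bar s)=\bar Q_\theta(\bar s,\bar\pi_{\theta+\varepsilon}(\bar s))$, the chain rule gives (i), with $G$ equal to the integrand. The density of $\bar P_{\theta+\varepsilon}(\cdot|\bar s)$ is $\bar\tau_{\bar\pi_{\theta+\varepsilon}(\bar s)}(\cdot|\bar s)$, which converges pointwise to that of $\bar P_\theta(\cdot|\bar s)$. Scheffé's lemma gives (ii). ∎

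### 5.4 Comparing the Proofs

**The Original Proof.** Identity (6) replaces the two gradient recursions, the two unrollings and the theorem on equivalence of deterministic gradients. Differentiability of the values in $\theta$ was assumed there. Here it is a conclusion, obtained by taking $p_1$ to be a point mass.

**Other Routes.** One could also follow (5) with an existing proof of the ordinary policy gradient theorem. Written out in full, the route of Ciosek and Whiteson requires a proof that $\nabla_\theta\bar V_\theta$ exists, differentiation under the integrals over initial and next states, and a separate recursion for deterministic policies. The usual performance difference route integrates against $\bar\rho_{\theta+\varepsilon}$, so it requires a continuity result for this infinite-horizon measure. An argument that differentiates $(I-\gamma\bar P_\theta)^{-1}$ in operator norm requires estimates uniform in the state, whereas (i) and (ii) are pointwise. Theorem 6 takes one limit under one fixed measure and needs none of these steps.

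**Collapsing the Action Space.** Panangaden et al. (2024, Section 5.3) point out that their deterministic theorem excludes action maps that reduce dimension. Theorem 8 has no such restriction. For example, $g_s$ may be the projection $\mathbb R^{m+k}\to\mathbb R^m$, and the lift may choose the $k$ redundant coordinates discontinuously in $\theta$.

Their equivalence of deterministic gradients does not need invertibility either. For deterministic lifts, Theorem 5 with (2) and (3) gives

$$
Q^{\pi^\uparrow_\theta}\big(s,\pi^\uparrow_{\theta+\varepsilon}(s)\big)=\bar Q_\theta\big(f(s),\bar\pi_{\theta+\varepsilon}(f(s))\big).
$$

Their identity is the derivative of this equation at $\varepsilon=0$, whenever the derivatives in it exist.

## 6. Conclusion

We proved the stochastic and deterministic HPG theorems by a single argument. The homomorphism serves only to show that the two MDPs have the same performance measure, and the gradient of that measure is read off from the difference of two Bellman equations. Every regularity condition falls on the abstract MDP. In particular, deterministic policies can exploit the same exact action abstractions as stochastic ones.

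## Appendix A. Assumptions and Conditions

### A.1 The Original Conditions

Panangaden et al. (2024, Appendix A) list three groups of conditions:

1. The transition densities, rewards and policies are continuous together with their first derivatives in the action or parameter, and the initial densities are continuous.
2. The densities, the rewards and the norms of their action gradients are bounded above.
3. The action map $g_s$ is a local diffeomorphism with bounded derivative.

Their definition of a continuous MDP also makes $\bar a\mapsto\bar\tau_{\bar a}(B|\bar s)$ smooth for each measurable $B$. Their proofs invoke two more conditions. The stochastic proof exchanges the gradient with the action integral, as in our (7). The deterministic proof uses boundedness of $\|\nabla_\theta\bar V_\theta\|$, which it counts among the regularity conditions.

Read as uniform in $\bar s$ and locally uniform in $\theta$, this last bound implies (L) by the mean value theorem. Example 9 shows that a bound at each fixed $\theta$ would not suffice. The continuity required in Theorem 8 belongs to the first group. Our remaining hypotheses say only that the derivatives appearing in the two formulas exist.

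Condition (L) can also be checked directly. If $\bar R$ is bounded, then so is $D_\varepsilon$, and the equation $D_\varepsilon=F_\varepsilon-F_0+\gamma\bar P_{\theta+\varepsilon}D_\varepsilon$ gives

$$
\|D_\varepsilon\|_\infty\le\frac{\|F_\varepsilon-F_0\|_\infty}{1-\gamma}.
$$

For bounded rewards, (L) therefore holds in each of the following cases.

- The stochastic policy is Lipschitz in $\theta$ in total variation, uniformly in $\bar s$.
- The policy is deterministic, the first two groups of conditions hold, $\bar{\mathcal A}\subseteq\mathbb R^m$ is convex, and $\bar{\mathcal S}\subset\mathbb R^n$ is compact, as in Silver et al. (2014). If $K$ bounds the action gradients, then $\bar Q_\theta(\bar s,\cdot)$ is Lipschitz with constant $K+\gamma K\,\mathrm{vol}(\bar{\mathcal S})\|\bar V_\theta\|_\infty$. Compactness bounds $\nabla_\theta\bar\pi_\theta$ near $\theta$.

### A.2 The Listed Conditions Alone Do Not Suffice

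**Example 9.** Let $\mathcal S=\mathcal A=\mathbb R$, with the identity homomorphism. Let $p_1$ be the standard Cauchy law, $\tau_a(\cdot|s)=N(0,1)$ and $R(s,a)=e^{-a^2/2}$. The policy draws its action from $N(\theta s,\sigma^2)$, where $\sigma=0$ in the deterministic case and $\sigma=1$ in the stochastic case. All three groups of conditions hold, and so does (7) when $\sigma=1$. Gaussian integration gives

$$
V_\theta(s)=\psi(\theta s)+\frac{\gamma}{(1-\gamma)\sqrt{1+\sigma^2+\theta^2}},\qquad
\psi(x)=\frac{e^{-x^2/(2+2\sigma^2)}}{\sqrt{1+\sigma^2}} .
$$

For each fixed $\theta$, the derivative $\partial_\theta V_\theta(s)$ is bounded in $s$. Both terms of $V_\theta(s)$ are largest at $\theta=0$. Keeping only the states with $|\theta s|\ge1$, we get

$$
J(0)-J(\theta)\ \ge\ \big(\psi(0)-\psi(1)\big)\,\frac2\pi\arctan|\theta| .
$$

Thus $J$ falls at least linearly on both sides of its maximum, and $\nabla_\theta J(0)$ does not exist. The right sides of both HPG formulas exist at $\theta=0$ and equal zero.

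### A.3 Existence of the Action Gradient

The deterministic formula presupposes that $\nabla_{\bar a}\bar Q_\theta$ exists. For bounded rewards this follows from the original conditions, even without compactness. We take $\bar{\mathcal A}\subseteq\mathbb R^m$ to be open, or closed and convex with nonempty interior. On a manifold, one works in a chart.

**Proposition 10.** *Suppose that $\bar R$ is bounded, that $\bar R$ and the transition density are differentiable in $\bar a$, and that $\bar a\mapsto\bar\tau_{\bar a}(B|\bar s)$ is $C^2$ for each $B$. Then $\bar a\mapsto\bar\tau_{\bar a}(\cdot|\bar s)$ is differentiable in total variation, and $\bar Q_\theta(\bar s,\cdot)$ is differentiable.*

*Proof.* Fix $\bar s$ and $\bar a$. For small $w\ne0$ with $\bar a+w\in\bar{\mathcal A}$, let $\mu_w=\bar\tau_{\bar a+w}(\cdot|\bar s)-\bar\tau_{\bar a}(\cdot|\bar s)$. By Taylor's theorem, the family $|w|^{-2}(\mu_w-\mu_{tw}/t)$, indexed by these $w$ and $0<t\le1$, is bounded on each set $B$. By Nikodym's theorem it is bounded in total variation, say by $C$. Letting $t\to0$ and applying Fatou's lemma to the densities gives

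$$
\int\big|\mu_w(\bar s')-w\cdot\nabla_{\bar a}\bar\tau_{\bar a}(\bar s'|\bar s)\big|\,d\bar s'\le C|w|^2 .
$$

The admissible $w$ span $\mathbb R^m$, so $\nabla_{\bar a}\bar\tau_{\bar a}(\cdot|\bar s)$ is integrable and is the derivative in total variation. Integrating against the bounded function $\bar V_\theta$ gives the claim for $\bar Q_\theta$. ∎

### A.4 Integrable Bounds

The original stochastic proof discards the remainder of its unrolling without naming a condition. We therefore record that identity (6) also works with an integrable bound in place of the constant $L$.

**Proposition 11.** *Suppose that $\bar R$ is bounded. For each $\bar s$, suppose that (i) holds and that $\bar P_\theta(\cdot|\bar s)$ is differentiable in total variation at $\theta$. If $|B_\varepsilon|\le\ell\,|\varepsilon|$ for all small $\varepsilon$, with $\ell\in L^1(\bar\rho_\theta)$, then the conclusion of Theorem 6 holds without (L).*

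*Proof.* The functions $D_\varepsilon$ and $B_\varepsilon$ are uniformly bounded, and $B_\varepsilon\to0$ pointwise by (6). Lemma 2 with a point mass as initial law, together with bounded convergence, then gives $D_\varepsilon\to0$ pointwise. Consequently,

$$
(\bar P_{\theta+\varepsilon}-\bar P_\theta)D_\varepsilon(\bar s)=\varepsilon\cdot\int D_\varepsilon(\bar s')\,\nabla_\theta\bar P_\theta(d\bar s'|\bar s)+o(|\varepsilon|)=o(|\varepsilon|).
$$

The proof of Theorem 6 now goes through, with $2\ell$ dominating the last integrand. ∎

Let $\ell_0\in L^1(\bar\rho_\theta)$. The bound on $B_\varepsilon$ holds if $|D_\varepsilon|\le\ell_0|\varepsilon|$, since we may take $\ell=\ell_0+\gamma\bar P_\theta\ell_0$. It also holds if $\|(\bar\pi_{\theta+\varepsilon}-\bar\pi_\theta)(\cdot|\bar s)\|_{\rm TV}\le\ell_0(\bar s)|\varepsilon|$, since

$$
B_\varepsilon(\bar s)=\int\bar Q_{\theta+\varepsilon}(\bar s,\bar a)\,(\bar\pi_{\theta+\varepsilon}-\bar\pi_\theta)(d\bar a|\bar s).
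$$

The second case includes Gaussian policies of fixed variance whose mean is linear in unbounded but $\bar\rho_\theta$-integrable features.

## Appendix B. Mathematical Tools

Besides elementary calculus and the convergence theorems of integration, we use the following standard results.

**Change of Variables.** If $f$ is measurable, then $\int\varphi\,d(f_*\mu)=\int\varphi\circ f\,d\mu$ for every measurable $\varphi$ for which either side is defined.

**Scheffé's Lemma.** If probability densities $q_n$ converge pointwise to a probability density $q$, then $\int|q_n-q|\to0$. Indeed, $\int|q_n-q|=2\int(q-q_n)^+$, and the last integrand is dominated by $q$.

**Uniform Boundedness.** A family of continuous linear functionals on a Banach space that is bounded at each vector is bounded in norm. We apply this to the bounded measurable functions with the supremum norm, on which the norm of a signed measure is its total variation.

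**Nikodym's Theorem** (Dunford and Schwartz, 1958, Theorem IV.9.8). A family of finite signed measures on a $\sigma$-algebra that is bounded on each measurable set is bounded in total variation. This is used only in Proposition 10.
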